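# The Optimal Coherent Rate of Cross-Validation Paths, and Kelvin's Problem in High Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cross-validation along a solution path compares a fixed list of models only if the construction samples return the same active sets as the whole sample. Feng and Yu measured this agreement by the coherent rate. We find the best coherent rate that any path algorithm can guarantee, with shared randomness allowed, in the $d$-sparse Gaussian linear model with independent Gaussian predictors and known noise level $\sigma$. Suppose the path must sort the coefficients to resolution $\tau$. Let $n_c$ of the $n$ observations be used for construction, and put $\zeta=(\sigma/\tau)\{d(1/n_c-1/n)\}^{1/2}$. We assume that $d\to\infty$, that the validation fraction stays away from zero, and that $d$ and $\tau$ obey standard growth conditions. Then the worst-case coherent rate can tend to one if and only if $\zeta\to0$, and in that case its optimal value is $1-(\sqrt\pi+o(1))\zeta$. The lower bound holds at each position of the path other than the densest one. A randomized algorithm, whose cost can be exponential in $d$, attains it for the entire path at once. The same geometry solves Kelvin's problem to first order in high dimensions: among periodic partitions of $\mathbb R^d$ into cells of unit volume, not necessarily connected, the least average perimeter is $\sqrt2+o(1)$ times that of a ball.

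## 1 Introduction

Penalized methods such as the LASSO (Tibshirani, 1996), SCAD (Fan and Li, 2001) and MCP (Zhang, 2010) return a path of models, and cross-validation is the usual way to choose among them. The classical theory of Shao (1993) concerns a fixed list of models. A path, however, is recomputed on every construction sample, so the losses averaged at one position may belong to different models.

Feng and Yu (2013) singled out this difficulty. Their consistency theorem for leave-$n_v$-out cross-validation assumes that every split produces the same model sequence. To examine that assumption they introduced the *coherent rate*, the fraction of splits whose active set equals that of the whole sample. In their simulations it is far below one on much of the path. They therefore proposed computing the path once, from all the data, which gives up the independence between the models and the validation sample. This leaves a basic question. Is misalignment a defect of particular penalties, or is it unavoidable, and if it is unavoidable, how large must it be?

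Stability under subsampling has been studied by Meinshausen and Bühlmann (2010) and Xu et al. (2012), among others. The closest work concerns *replicability*, which asks an algorithm with a fixed random seed to return the same output on two independent samples (Impagliazzo et al., 2022; Bun et al., 2023). Hopkins et al. (2024) showed that replicable mean estimation corresponds to tiling space with small surface area. They determined its sample complexity up to constant or logarithmic factors. Tilings of the optimal order $\sqrt d$ go back to Kindler et al. (2008). These results do not identify the leading constant, and they do not treat nested samples.

The constant is tied to an old geometric question. Kelvin (Thomson, 1887) asked for the partition of space into unit volumes with the least area. The planar case was solved by Hales (2001). In high dimensions, the isoperimetric inequality bounds the perimeter of each cell from below by about $\sqrt{2\pi ed}$. The typical Poisson–Voronoi cell has a perimeter about $\sqrt2$ times larger (Møller, 1989; Alishahi and Sharifitabar, 2008). To our knowledge, the correct constant had not been identified.

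We make two contributions. (1) For the sparse Gaussian linear model, under the conditions of Section 2.3, we determine when coherence is possible, and we find the smallest possible incoherence with its exact constant. The lower bound covers all measurable algorithms. (2) We show that the factor $\sqrt2$ is the correct one for periodic partitions in Kelvin's problem.

Both lower bounds use the Gaussian multi-bubble theorem of Milman and Neeman (2022). The main additional step converts the disagreement probability of an arbitrary algorithm into the area of a partition, with a loss of only $1+o(1)$ as the dimension grows.

Section 2 gives the setup. Section 3 states the lower bound, and Section 4 gives an algorithm attaining it. Section 5 treats Kelvin's problem, and Section 6 discusses the scope of the results. The longer proofs are in the Appendix.

## 2 Model Setup and Conditions

### 2.1 Paths with a Given Resolution

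We observe $n$ independent pairs
$$y_i=x_i'\beta+\varepsilon_i,\qquad x_i\sim N(0,I_p),\qquad \varepsilon_i\sim N(0,\sigma^2),$$
with $\varepsilon_i$ independent of $x_i$, $\sigma$ known, and $\|\beta\|_0\le d\le p$. Suprema over $\beta$ are taken over this class. All quantities may depend on $n$, and $|\cdot|$ denotes the Euclidean norm.

A *path rule* is a measurable map from a sample and a seed $\omega$ to a sequence $\alpha_0,\alpha_1,\ldots$ of subsets of $\{1,\ldots,p\}$. The rule has *resolution* $\tau$ if its output on the whole sample satisfies
$$\{j:|\beta_j|\ge(k+1)\tau\}\subset\alpha_k\subset\{j:|\beta_j|>k\tau\},\qquad k=0,1,2,\ldots,\tag{1}$$
with probability tending to one, uniformly in $\beta$.

Thus position $k$ corresponds to a threshold between $k\tau$ and $(k+1)\tau$. The densest model $\alpha_0$ has no false positives. It is the true model if every nonzero coefficient has magnitude at least $\tau$.

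### 2.2 The Coherent Rate

Consider $r$ splits. Each construction set is uniformly distributed over the subsets of $\{1,\ldots,n\}$ of size $n_c=n-n_v$. This covers Monte Carlo cross-validation and $K$-fold cross-validation with random equal folds.

The data, the splits and the seed are independent, and the same seed is used in every run. Let $\alpha_k^{(0)}$ be computed from the whole sample, without knowledge of the splits. Let $\alpha_k^{(j)}$ be computed from the $j$-th construction sample alone. Following Feng and Yu (2013), put
$$\mathrm{CR}(k)=r^{-1}\#\{1\le j\le r:\alpha_k^{(j)}=\alpha_k^{(0)}\}.$$
The worst-case *incoherence* at position $k$ is
$$\delta_k=\sup_\beta\{1-E_\beta \mathrm{CR}(k)\}=\sup_\beta P_\beta\{\alpha_k^{(1)}\ne\alpha_k^{(0)}\}.$$
We will compare it with
$$\zeta=\frac{\sigma}{\tau}\sqrt{d\Big(\frac1{n_c}-\frac1n\Big)}.$$

### 2.3 Conditions

**Condition 1. (Split Condition)** $\liminf n_v/n>0$.

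This allows any fixed number of folds, as well as the regime $n_c/n\to0$ of Shao (1993).

**Condition 2. (Dimension Condition)** $d\to\infty$ and $d\log(pn)=o(n_c)$.

**Condition 3. (Resolution Condition)** $\sigma\sqrt{\log(pn)/n_c}=o(\tau)$ and $\tau=O(\sigma)$.

These two conditions say that a construction sample is large enough for sparse estimation at resolution $\tau$. They do not force $\zeta$ to be small.

## 3 Asymptotic Behavior of the Coherent Rate

A coherent rule roughly divides the parameter space into cells, one for each model. Disagreement occurs when subsampling moves the data across a wall between cells. We first bound the area of the walls, and then connect it to $\delta_k$.

### 3.1 Area of the Decision Boundary

A *foam* is a countable partition $(\Omega_a)$ of $\mathbb R^d$ into sets of locally finite perimeter. We call $a$ the label of the points of $\Omega_a$. For a probability density $\mu$, which we identify with its measure, define
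$$\mathrm{Area}_\mu=\frac12\sum_a\int_{\partial^*\Omega_a}\mu\,d\mathcal H^{d-1},$$
where $\partial^*$ is the reduced boundary. Each wall is counted once. In particular, $\mathrm{Area}_\mu$ is at most the weighted area of the set where the label is not locally constant.

Let $\phi_{c,T}$ be the $N(c,TI_d)$ density. The first lemma says that a foam has large area if its cells look small under a randomly centered Gaussian.

**Lemma 1.** *For $\theta\in(0,1)$ and $\Lambda>0$ there is an $L>0$ such that the following holds for every $d$, with $T=L/d$. Let $(\Omega_a)$ be a foam, let $G_a\subset\Omega_a$ be measurable, let $c$ be a random vector, and put $\mu=E\phi_{c,T}$. If*
$$E\sum_a\phi_{c,T}(G_a)^{1+\theta}\le2e^{-\theta\Lambda L},\tag{2}$$
*then $\mathrm{Area}_\mu\ge(1-\theta-2e_0)\sqrt{\Lambda d}$, where $e_0=1-\sum_a\mu(G_a)$.*

Call a set of indices $a$ *admissible* for $z\in\mathbb R^d$ if it contains every $j\le d$ with $z_j\in[1,2]$ and no $j\le d$ with $z_j\in[-1,0]$. For $k\ge1$, requirement (1) makes $\alpha_k$ admissible for the vector with entries $z_j=\beta_j/\tau-k$.

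**Proposition 1.** *For every $\kappa>0$ there is a constant $K$ with the following property. For all large $d$ there is a positive density $g$ on $\mathbb R$, with $|g'|\le Kg$, such that every foam labeled by sets of indices satisfies*
$$\mathrm{Area}_\mu\ge(1-\kappa-2e_0)\,\pi\sqrt{d/2},\qquad \mu=g^{\otimes d}.$$
*Here $e_0$ is the $\mu$-measure of the points whose label is not admissible.*

### 3.2 A Lower Bound for Every Path Rule

**Theorem 1.** *Assume Conditions 1–3 and $\zeta\to0$. For every sequence of path rules with resolution $\tau$, and every sequence of positions $k\ge1$,*
$$\liminf_{n\to\infty}\ \delta_k/\zeta\ \ge\ \sqrt\pi .$$

We outline the proof. In units of $\tau$, passing to a construction sample moves an efficient estimator by a Gaussian vector with coordinate standard deviation $\zeta/\sqrt d$. Such a step crosses a smooth system of walls with probability about $\sqrt{2/\pi}\,(\zeta/\sqrt d)\,\mathrm{Area}_\mu$. Proposition 1 then gives $\sqrt\pi\,\zeta$.

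Two difficulties remain. First, a rule need not depend on the data only through an estimator. We construct a Gaussian vector that acts as a parameter shift on the construction sample, while each of its projections is almost invisible from the whole sample.

Second, the walls need not be smooth, and there are exponentially many labels. We smooth the rule at a larger scale and show that three labels rarely occur together at that scale. This lets us round the smoothed rule to a foam without losing a constant factor.

For a single set, smoothing followed by a choice of level set was used by Neeman (2014). Our use of subadditivity along lines is in the spirit of Kindler and O'Donnell (2012).

## 4 A Coherent Path Algorithm

The following rule attains the bound. Put
$$\lambda=4\sigma\sqrt{\log(pn)/n_c},\qquad \gamma=(\lambda/\tau+\zeta)^{1/2}.$$
The seed consists of independent standard exponential variables $E_a$, indexed by $a\in\{0,1,2,\ldots\}^p$.

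**Algorithm 1. (Coherent Path)** The input is a sample $(X,y)$ of size $m\in\{n,n_c\}$.

S1. Let $\hat\beta$ minimize $|y-Xb|^2/(2m)+\lambda\|b\|_1$ over $b$. Set $b=\hat\beta+X'(y-X\hat\beta)/m$.

S2. Write $|b_j|/\tau=i_j+t_j$, with $i_j$ an integer and $0\le t_j<1$. Let $t_j^*$ be $(t_j-\gamma)/(1-2\gamma)$, truncated to $[0,1]$. Let $P_j$ put mass $\sin^2(\pi t_j^*/2)$ on $i_j+1$ and the remaining mass on $i_j$.

S3. Put $W_a(b)=\prod_jP_j(a_j)$, and let $\hat a$ minimize $E_a/W_a(b)$.

S4. Return $\alpha_k=\{j:\hat a_j>k\}$ for $k=0,1,2,\ldots$.

The ingredients are known. S1 is the debiased LASSO (Zhang and Zhang, 2014). Squared-sine weights were used by Kindler et al. (2008). S3 is the exponential race, or Gumbel coupling (Li and El Gamal, 2018; Daliri et al., 2024).

**Theorem 2.** *Assume Conditions 1–3 and $\zeta\to0$. Then Algorithm 1 has resolution $\tau$, and*
$$\sup_\beta P_\beta\{\alpha_k^{(1)}\neq\alpha_k^{(0)}\text{ for some }k\ge0\}\le(\sqrt\pi+o(1))\,\zeta .$$

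To first order, aligning the entire path therefore costs no more than aligning one position $k\ge1$.

**Corollary 1.** *Assume Conditions 1–3 and let $k\ge1$. Path rules with resolution $\tau$ and $\delta_k\to0$ exist if and only if $\zeta\to0$.*

*Proof.* Sufficiency is Theorem 2. For necessity, suppose $\delta_k\to0$ while $\zeta$ stays away from zero along a subsequence. By Condition 3, $\eta_0=\zeta/\sqrt d\to0$. Put $d'=\lceil(\delta_k+\eta_0)/\eta_0^2\rceil$ and $\zeta'=\eta_0\sqrt{d'}$. Then $d'\to\infty$ and $\zeta'\to0$, so $d'\le d$ eventually. Also $\delta_k/\zeta'\le\sqrt{\delta_k}\to0$. This contradicts Theorem 1 for sparsity $d'$. $\square$

For $K$-fold cross-validation with fixed $K$, we have $1/n_c-1/n=1/\{(K-1)n\}$. Within Conditions 2 and 3, the sample size needed to guarantee an expected coherent rate of $1-\delta$, as $\delta\to0$, is therefore
$$n\sim\frac{\pi\sigma^2d}{(K-1)\tau^2\delta^2}.$$
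The resolution requirement in Condition 3 involves only $\sigma^2\log(pn)/\tau^2$. Coherence replaces the logarithm by the sparsity.

## 5 Kelvin's Problem in High Dimensions

Call a foam *periodic* if the translations in some full-rank lattice permute its cells. Let $\mathcal K_d$ be the infimum of the wall area per unit volume over periodic foams in $\mathbb R^d$ whose cells all have volume one. Cells need not be connected or congruent, and the period is arbitrary.

**Theorem 3.** *As $d\to\infty$, $\mathcal K_d=(1+o(1))\sqrt{\pi ed}$. The same holds if the cells are only required to have volume at most one.*

Each wall borders two cells, so the least average perimeter is $(2+o(1))\sqrt{\pi ed}$. A ball of unit volume has perimeter $(1+o(1))\sqrt{2\pi ed}$. The requirement that the cells fill space thus costs exactly a factor $\sqrt2$ in the limit.

The same factor appears in Theorem 1. If the proof of Lemma 1 used Gaussian isoperimetry one cell at a time, the resulting constant would be only $\sqrt{\pi/2}$.

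## 6 Discussion

In the model studied here, the assumption of identical model sequences has a cost that no choice of penalty removes. Under Conditions 1–3, no rule of resolution $\tau$ can meet it uniformly in $\beta$ unless $\zeta\to0$. Conversely, if $r\zeta\to0$, Algorithm 1 meets it on all $r$ splits with probability tending to one. In that case, recomputing the path on each split gives the same candidate models as computing it once. These statements concern alignment. They do not say that cross-validation must fail when paths differ.

The lower bound is a worst-case statement, and it does not cover the position $k=0$. We have not treated correlated designs, generalized linear models, or splits with $n_v/n\to0$. We have not found the optimal coherent rate when $\zeta$ has a positive limit. Finally, our concern is the statistical limit and not computation: as written, S3 may enumerate $2^d$ candidates.

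## 7 Appendix

### 7.1 Proof of Lemma 1

We use the following theorem of Milman and Neeman (2022).

> Let $2\le q\le N+1$, and let $v$ be a probability vector with $q$ positive entries. Among partitions of $\mathbb R^N$ into $q$ cells with standard Gaussian measures $v$, the least Gaussian-weighted area is attained by the Voronoi cells of $q$ equidistant points.

Multiplying all cells by a Euclidean factor changes neither their measures nor their area, so we may take $N\ge q$. After a rotation, the minimizer has label $A(\xi)=\arg\max_{a\le q}(\xi_a+t_a)$ for some constants $t_a$. The wall between $a$ and $b$ has unit normal $(e_a-e_b)/\sqrt2$. Gaussian integration by parts in each cell shows that its total area is $E\xi_A/\sqrt2$, where $\xi$ is standard normal.

The label $A$ maximizes $E\xi_A$ among all labels with law $v$, because it maximizes $\xi_A+t_A$ pointwise. Compare it with
$$A^*=\arg\min_a\{-\log\Phi(\xi_a)\}/v_a .$$
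The variables $-\log\Phi(\xi_a)$ are independent standard exponentials. Hence $A^*$ has law $v$, and the minimum is a standard exponential independent of $A^*$. It follows that
$$E\xi_{A^*}=\sum_av_am(v_a),\qquad m(t)=\int_0^1\Phi^{-1}(u^t)\,du .$$
The function $m$ is decreasing and $m(1)=0$. Also $m(1/j)$ is the expected maximum of $j$ independent standard normals, so $m(t)\sim\sqrt{2\log(1/t)}$ as $t\to0$.

After rescaling, we obtain
$$\mathrm{Area}_{\phi_{c,T}}\ge(2T)^{-1/2}\sum_av_am(v_a),\qquad v_a=\phi_{c,T}(\Omega_a).\tag{3}$$
For infinitely many cells, merge all but finitely many and pass to the limit. Merging does not increase area.

Put $v_a^\circ=\phi_{c,T}(G_a)$ and $b=(1-\theta)\Lambda L$. Separating the cases $v_a^\circ<v_a/2$ and $v_a^\circ\ge v_a/2$ gives
$$\sum_av_a1\{v_a>e^{-b}\}\le2\sum_a(v_a-v_a^\circ)+2(2e^b)^\theta\sum_a(v_a^\circ)^{1+\theta}.$$
By (2), the expectation of the right side is at most $2e_0+8e^{-\theta^2\Lambda L}$. Averaging (3) over $c$ yields
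$$\mathrm{Area}_\mu\ge\sqrt{\Lambda d}\;\frac{m(e^{-b})}{\sqrt{2\Lambda L}}\,\big(1-2e_0-8e^{-\theta^2\Lambda L}\big).$$
As $L\to\infty$, the fraction tends to $\sqrt{1-\theta}$, which lies strictly between $1-\theta$ and $1$. Any sufficiently large $L$ proves the lemma. $\square$

### 7.2 Proof of Proposition 1

Fix a small $\theta>0$. Put $k_0=\pi/(1+4\theta)$ and $\Lambda=k_0^2/\{2(1+\theta)\}$. On $[0,1+2\theta]$ define
$$V(x)=\frac{k_0}{1+\theta}\tan\frac{k_0(1+3\theta-x)}2 .$$
On this interval $V>0$ and $V'+(1+\theta)V^2/2=-\Lambda$. Extend $V$ smoothly to $\mathbb R$ so that it is positive on $[0,\infty)$, constant for large $x$, and equal to $-1$ on $(-\infty,-1]$. Let $h$ be an antiderivative of $V$.

Take $L$ from Lemma 1 and $T=L/d$. Let $P_T$ denote convolution with the centered normal law of variance $T$ in each coordinate. Define
$$g_0(x)\propto\exp\{-K\operatorname{dist}(x,[-\theta,1+\theta])\},\qquad g=P_Tg_0 .$$
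Then $|g'|\le Kg$. As $T\to0$, the following hold uniformly:

- $g'/g\le o(1)$ on $[0,\infty)$;
- $g'/g\to-K$ on $[1+2\theta,\infty)$;
- $g'/g\to K$ on $(-\infty,-1]$.

We can therefore fix $K$ so large that
$$V'+\tfrac12(1+\theta)V^2+Vg'/g\le-\Lambda+o(1)\quad\text{uniformly outside }[-1,0].\tag{4}$$

Let $c_1\sim g_0$ and $U_1\mid c_1\sim N(c_1,T)$. Given $U_1=x$, the variable $(c_1-x)/\sqrt T$ has a density proportional to $e^{-z^2/2}g_0(x+\sqrt Tz)$. Its mean is $\sqrt Tg'(x)/g(x)$. Since $\log g_0$ is Lipschitz, its second moment is $1+o(1)$ and its exponential moments are bounded, uniformly in $x$. Also, uniformly,
$$\log P_Te^h=h+\tfrac T2(V'+V^2)+o(T).$$
A Taylor expansion now gives
$$E\big[e^{-\theta h(x)}\{P_Te^h(c_1)\}^\theta\,\big|\,U_1=x\big]=1+\theta T\Big\{V'+\frac{1+\theta}2V^2+V\frac{g'}g\Big\}(x)+o(T).\tag{5}$$
By (4), this is at most $1-\theta\Lambda T+o(T)$ for $x\notin[-1,0]$. By the symmetry of $g_0$, the same bound holds for $h(1-\cdot)$ and $x\notin[1,2]$.

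Let $(c,U)$ consist of $d$ independent copies of $(c_1,U_1)$, so that $U\sim\mu$. Let $G_a$ be the part of $\Omega_a$ where $a$ is admissible, and put
$$H_a(z)=\sum_{j\le d,\ j\in a}h(z_j)+\sum_{j\le d,\ j\notin a}h(1-z_j).$$
Hölder's inequality gives
$$\{P_T1_{G_a}(c)\}^{1+\theta}\le P_T(1_{G_a}e^{-\theta H_a})(c)\,\{P_Te^{H_a}(c)\}^\theta .$$
The expectation of the right side is $E[1_{G_a}(U)e^{-\theta H_a(U)}\{P_Te^{H_a}(c)\}^\theta]$. Condition on $U$ and apply (5) in each coordinate. The result is at most $\mu(G_a)e^{-\theta\Lambda L+o(1)}$, uniformly in $a$ and in the foam.

Summing over $a$ gives (2) for large $d$. Since $\Lambda\uparrow\pi^2/2$ as $\theta\downarrow0$, Lemma 1 completes the proof. $\square$

### 7.3 Proof of Theorem 1

We first show how to round smooth label probabilities to a foam.

**Lemma 2.** *Let $(w_a)$ be finitely many smooth nonnegative functions on $\mathbb R^d$ with sum one and $|\nabla w_a|\le1/\ell$. Let $q(u)$ be the probability that three independent draws from $w(u)$ are distinct. Let $\mu$ be a positive continuous density and $0<\kappa<1/4$. There is a random foam that has label $a$ wherever $w_a>1-\kappa/4$, and*
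$$E\,\mathrm{Area}_\mu\le\frac1{2-4\kappa}\int\sum_a1\{\kappa\le w_a\le1-\kappa\}|\nabla w_a|\,d\mu+\frac{2^{10}}{\kappa^5\ell}\int q\,d\mu .$$

*Proof.* Independently draw $t_1$ uniformly from $[\kappa,1-\kappa]$, $t_2$ uniformly from $[\kappa/4,\kappa/2]$, and a uniform ordering of the labels. At $u$, list in that order the labels with $w_a(u)>t_2$. Choose the first listed label if its weight exceeds $t_1$, and the last listed label otherwise. If the list is empty, use a fixed label. If $w_a(u)>1-\kappa/4$, only $a$ is listed, so $a$ is chosen.

Suppose no weight at $u$ equals $t_2$. Then the list is constant near $u$. The choice is also locally constant, unless at least two labels are listed and the first has weight $t_1$. A given label comes first in such a list with probability at most $1/2$. The coarea formula bounds the expected area of these points by the first term.

Now suppose $w_c(u)=t_2$ for some $c$, and $q(u)<\kappa^3/64$. The heaviest label $a$ has weight above $\kappa/2$, since otherwise $q(u)\ge1/2$. The inequality $q\ge w_aw_c(1-w_a-w_c)$ then gives $1-w_a-w_c<\kappa/8$. Near $u$, the list therefore consists of $a$ and possibly $c$, with $w_c<t_1<w_a$. In either order the choice is $a$, so there is no wall at $u$.

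The remaining walls lie in the sets $\{w_c=t_2,\ q\ge\kappa^3/64\}$. At any point, at most $4/\kappa$ labels have weight at least $\kappa/4$. The coarea formula and Markov's inequality give the second term. $\square$

We turn to the theorem. Take $\sigma=1$, and write $A=\alpha_k^{(0)}$, $A'=\alpha_k^{(1)}$ and $\delta=\delta_k$. Pass to a subsequence on which $\delta/\zeta$ converges to its lower limit, which we may assume finite.

Restrict $\beta$ to its first $d$ coordinates and write $\beta_j=\tau(k+z_j)$, with $z\in\mathbb R^d$. Fix $\kappa\in(0,1/4)$ and take $\mu$ from Proposition 1. Put
$$\eta=(1-\kappa)\zeta/\sqrt d .$$
Unless we condition on the seed, probabilities include it. Conditions 1 and 3 give $\zeta\ge c\,n_c^{-1/2}$ for some $c>0$.

**Step 1. A shift seen only by the construction sample.** Let $\mathcal C$ be the construction set, and let $X_1$ consist of the first $d$ columns of the design $X$. Let $D$ be diagonal, with entries $1$ on $\mathcal C$ and $-n_c/n_v$ elsewhere. Then
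$$\operatorname{tr}D=0,\qquad \tau^2\eta^2\operatorname{tr}D^2=(1-\kappa)^2 .$$
Since $d=o(n_c\wedge n_v)$, standard bounds on Gaussian singular values show that the event $\mathcal G=\{\|\tau\eta DX_1\|_{\rm op}\le1\}$ fails with probability exponentially small in $n_c$. This probability is $o(\zeta)$.

Put $B=\tau\eta DX_11_{\mathcal G}$ and
$$\xi=B'\varepsilon+(I_d-B'B)^{1/2}\xi_0,$$
where $\xi_0$ is an independent standard normal vector. Given $(X,\mathcal C)$, the vector $\xi$ is standard normal and independent of $\tilde\varepsilon=\varepsilon-B\xi$. On $\mathcal G$, the construction responses are
$$y_{\mathcal C}=X_{1,\mathcal C}(\beta+\tau\eta\xi)+\tilde\varepsilon_{\mathcal C}.$$

Let $A''=A'$ on $\mathcal G$, and $A''=\emptyset$ otherwise. There are functions $f_a\ge0$ with sum one, depending on $\omega$, such that
$$P_z(A''=a\mid\omega,\xi)=f_a(z+\eta\xi),\qquad P_z(A''\ne A)\le\delta+o(\zeta).\tag{6}$$

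In contrast, for every fixed unit vector $e$,
$$E\big|E[\operatorname{sgn}(e'\xi)\mid X,\varepsilon]\big|=O(n^{-1/4}).\tag{7}$$
To prove this, form $\bar D,\bar B,\bar\xi$ from an independent copy of $(\mathcal C,\xi_0)$ and the same $(X,\varepsilon)$. The second moment of the conditional expectation is
$$E[\operatorname{sgn}(e'\xi)\operatorname{sgn}(e'\bar\xi)]=\tfrac2\pi E\arcsin(e'B'\bar Be)\le\tau^2\eta^2E\Big|\sum_iD_{ii}\bar D_{ii}(X_1e)_i^2\Big| .$$
Random permutation moments give
$$E\Big(\sum_iD_{ii}\bar D_{ii}\Big)^2=\frac{(\operatorname{tr}D^2)^2}{n-1},\qquad E\sum_iD_{ii}^2\bar D_{ii}^2=\frac{(\operatorname{tr}D^2)^2}n .$$
The variables $(X_1e)_i^2$ are independent $\chi^2_1$ variables, independent of the splits. The second moment is therefore $O(n^{-1/2})$, which proves (7).

**Step 2. A labeling of the parameter space.** Given $\omega$, let $\bar a(z)$ be a most likely value of $A$ under $z$. Redrawing the validation rows leaves $A'$ unchanged, so it changes $A$ with probability at most $2\delta$.

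For any square-integrable function $F$ of the independent rows, the Hoeffding decomposition gives
$$E\operatorname{Var}(F\mid\mathcal C,\text{ rows in }\mathcal C)\ge(n_v/n)\operatorname{Var}F .$$
Indeed, a nonempty set of rows lies in $\mathcal C$ with probability at most $n_c/n$. Apply this, given $\omega$, to $F=1\{A=a\}$ and sum over $a$. Since $1-\max_a p_a\le\sum_ap_a(1-p_a)$ for a probability vector, we get $P_z\{A\ne\bar a(z)\}\le2\delta n/n_v$. Hence, uniformly in $z$,
$$P_z\{A''\ne\bar a(z)\}=O(\zeta),\qquad P\{\bar a(z)\text{ is not admissible for }z\}=o(1).\tag{8}$$

Let $a^*(z)$ maximize $f_a(z)$. Every other label has weight at most $1/2$. So (6) and (8) give, uniformly in $z$,
$$P\{a^*(z+\eta\xi)\ne\bar a(z)\}=O(\zeta).\tag{9}$$

**Step 3. Three labels rarely meet.** Let $U\sim\mu$ be independent of all other randomness $\Xi$. Suppose $\Xi$ includes a vector $W\sim N(0,t^2\eta^2I_d)$, with $t$ fixed. Given $W$, the ratios $g(U_j-W_j)/g(U_j)$ are independent and have mean one. Each differs from one by at most $e^{K|W_j|}-1$. Thus
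$$E\{\mu(U-W)/\mu(U)-1\}^2=\{1+O(\eta^2)\}^d-1=O(\zeta^2).$$
By the Cauchy–Schwarz inequality, for every event $H$,
$$\big|P\{(U+W,\Xi)\in H\}-P\{(U,\Xi)\in H\}\big|\le O(\zeta)\,P\{(U,\Xi)\in H\}^{1/2}.\tag{10}$$
The shift can also be reversed. Shifting $U$ by such a vector therefore changes a probability of order $\zeta$ by only $o(\zeta)$.

Define
$$N(t)=P\{\bar a(U)\ne\bar a(U+t\eta\xi)\}.$$
For $t\le2$, choose jointly normal standard vectors $\xi_1,\xi_2$ whose difference is $N(0,t^2I_d)$. By (9) and (10), each $\bar a(U-\eta\xi_i)$ equals $a^*(U)$ except with probability $O(\zeta)$. Another shift gives $N(t)\le C\zeta+o(\zeta)$, with $C$ independent of $t\le2$.

Call three collinear points *bad* if the middle label under $\bar a$ differs from both end labels. Let $N_2(t,t')$ be the probability that $U-t\eta\xi,\ U,\ U+t'\eta\xi$ are bad. For any three labels,
$$1\{l_1\ne l_3\}+1\{l_1\ne l_2,\ l_2\ne l_3\}\le1\{l_1\ne l_2\}+1\{l_2\ne l_3\}.$$
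Together with (10) and induction, this gives, for fixed $t,t'$,
$$N(t+t')+N_2(t,t')\le N(t)+N(t')+o(\zeta),\qquad N(t)\le C(1+t)\zeta+o(\zeta).\tag{11}$$

Pass to a further subsequence on which $\nu(t)=\lim N(t)/\zeta$ exists whenever $t^2$ is rational. For each such $t$, the sequence $\nu(Mt)$, $M=1,2,\ldots$, is subadditive. By Fekete's lemma, $\nu(Mt)/M$ converges. Consequently, for each positive integer $j$,
$$\limsup_nN_2(Mt,jMt)/\zeta\le\nu(Mt)+\nu(jMt)-\nu((j+1)Mt)=o(M)\tag{12}$$
as $M\to\infty$.

Now let $Y_i=U+M\eta Z_i$, $i=1,2,3$, with independent standard normal $Z_i$. Take $Y_1$ as the origin and write $b=Y_2-Y_1$, $c=Y_3-Y_1$. We claim that if $0,b,c$ have distinct labels, then one of the following triples is bad, possibly with $b$ and $c$ exchanged:
$$\Big(b,\tfrac{b+c}2,c\Big),\qquad\Big(0,\tfrac{b+c}2,2b+2c\Big),\qquad(b,0,-2b),\qquad(-2b,c,2b+2c).$$
Suppose none is bad. By the first triple, we may assume that $(b+c)/2$ has the label of $b$. The second then gives $2b+2c$ the label of $b$. The third gives $-2b$ the label of $0$. The fourth is then bad, a contradiction.

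After its middle point is shifted to $U$, each of these triples has the form in (12), with $j\le3$. Therefore
$$\limsup_n\ \zeta^{-1}P\{\bar a(Y_1),\bar a(Y_2),\bar a(Y_3)\text{ are distinct}\}=o(M).\tag{13}$$

**Step 4. The gradient of the smoothed rule.** Fix a positive integer $M$. Given $\omega$, let $w_a(u)$ be the probability that $A''=a$ when the parameter is $z=u+M\eta Z$, with $Z$ an independent standard normal vector. By (6),
$$w_a=P_{(M^2+1)\eta^2}f_a .$$
So $w_a$ is smooth and $|\nabla w_a|\le1/(M\eta)$.

Define $q$ as in Lemma 2. Consider one, two or three independent repetitions of this experiment, given $(U,\omega)$. From (8), (10), (11) and (13),
$$E\,w_{\bar a(U)}(U)\to1,\qquad\limsup_n\frac{E\sum_aw_a(U)\{1-w_a(U)\}}\zeta\le CM,\qquad\limsup_n\frac{Eq(U)}\zeta=o(M).\tag{14}$$

Fix $\omega,u,a$ with $\nabla w_a(u)\neq0$, and let $e$ be the direction of this gradient. The conditional probability of $A''=a$ given $\xi$ is $E_Zf_a(u+M\eta Z+\eta\xi)$. This is the Ornstein–Uhlenbeck image, with correlation $(M^2+1)^{-1/2}$, of a function with values in $[0,1]$. Its Hermite component of degree one is $\eta\,\xi'\nabla w_a(u)$. Its components of degree at least two have total $L^2$ norm at most $M^{-2}$. Hence
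$$E[1\{A''=a\}\operatorname{sgn}(e'\xi)\mid\omega]\ge\sqrt{2/\pi}\,\eta|\nabla w_a(u)|-M^{-2}.$$
By (7), the same expectation with $A$ in place of $A''$ is $O(n^{-1/4})$. Subtracting,
$$\sqrt{2/\pi}\,\eta|\nabla w_a(u)|\le E\big[|1\{A''=a\}-1\{A=a\}|\,\big|\,\omega\big]+M^{-2}+O(n^{-1/4}).$$

Sum over the labels with $\kappa\le w_a(u)\le1-\kappa$, and average over $\omega$ and $u\sim\mu$. By (14), the expected number of these labels is at most $CM\zeta/\kappa$ for large $n$. Using (6),
$$\sqrt{2/\pi}\,\eta\,E\sum_a1\{\kappa\le w_a(U)\le1-\kappa\}|\nabla w_a(U)|\le2\delta+\frac{C\zeta}{\kappa M}+o(\zeta).\tag{15}$$

**Step 5. Conclusion.** For each $\omega$, apply Lemma 2 with $\ell=M\eta$. By (14) and (15),
$$\sqrt{2/\pi}\,\eta\,E\,\mathrm{Area}_\mu\le\frac\delta{1-2\kappa}+\rho_M\zeta+o(\zeta),$$
where $\rho_M\to0$ as $M\to\infty$ with $\kappa$ fixed.

By the first part of (14), the label of the foam at $U$ equals $\bar a(U)$ with probability tending to one. By (8), it is then admissible with probability tending to one. Proposition 1 shows that the left side is at least
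$$\sqrt{2/\pi}\,\eta\,(1-\kappa-o(1))\,\pi\sqrt{d/2}=\{(1-\kappa)^2-o(1)\}\sqrt\pi\,\zeta .$$
Let $n\to\infty$, then $M\to\infty$, and finally $\kappa\to0$. This gives $\lim\delta/\zeta\ge\sqrt\pi$. $\square$

### 7.4 Proof of Theorem 2

**Lemma 3.** *Let $(W_a)$ be a locally finite family of nonnegative $C^1$ functions with sum one, on a Euclidean space or a flat torus. Label $x$ by $\arg\min_aE_a/W_a(x)$, where the $E_a$ are independent standard exponentials. The expected area of the set where the label is not locally constant has density at most*
$$\frac12\sum_{a,b}W_aW_b\,|\nabla\log W_a-\nabla\log W_b|,$$
*where the sum is over labels of positive weight. In dimension one, area means the number of points.*

*Proof.* The label is locally constant except where two labels tie for the minimum. Fix $a\ne b$ and condition on all variables except $E_a$. Their ties lie on the level set $E_bW_a/W_b=E_a$. Apply the coarea formula, and then substitute $E_b=tW_b$. All other labels lose with probability $e^{-t(1-W_a-W_b)}$. The expected area for this pair thus has density
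$$W_aW_b\,|\nabla\log(W_a/W_b)|\int_0^\infty te^{-t}\,dt .$$
Sum over unordered pairs. $\square$

Take $\sigma=1$. Let $\mathcal O$ be a set of size $d$ containing the support of $\beta$. All estimates below are uniform in $\beta$.

*The estimator in S1.* Consider either sample, of size $m$. Put $G=X_{\mathcal O}'X_{\mathcal O}/m$, and let $\tilde\beta$ be the least squares estimator on $\mathcal O$. The LASSO restricted to $\mathcal O$ equals $\tilde\beta-\lambda G^{-1}v$ for a subgradient $v$ with $\|v\|_\infty\le1$. Its residual $R$ satisfies
$$|R|^2\le|\varepsilon|^2+m\lambda^2d\,\|G^{-1}\|_{\rm op}.$$
By Condition 2, $\lambda^2d\to0$. Outside an event of probability exponentially small in $n_c$, we have $\|G-I_d\|_{\rm op}\le1/2$ and $|R|^2\le2m$.

The columns outside $\mathcal O$ are independent of $R$. A Gaussian union bound gives $\max_{j\notin\mathcal O}|X_j'R|/m<\lambda$, except with further probability $O(1/n)$. The restricted solution is then the unique LASSO solution, by the usual witness argument (Wainwright, 2009).

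Let $\mathcal E$ be the event that all of this holds for both samples. Then $P(\mathcal E^c)=o(\zeta)$. On $\mathcal E$,
$$b_{\mathcal O}=\tilde\beta+\lambda(I_d-G^{-1})v,\qquad |b_j|<\lambda<\gamma\tau\quad(j\notin\mathcal O).\tag{16}$$
Since $E\|G-I_d\|_{\rm op}^2=O(d/n_c)$, the remainder in (16) has $L^2$ norm $O(\lambda\sqrt d\sqrt{d/n_c})=o(\tau\zeta)$ on $\mathcal E$.

*Resolution.* It follows that $\|b-\beta\|_\infty=O_P(\lambda+\tau\zeta)=o_P(\gamma\tau)$. When $\|b-\beta\|_\infty\le\gamma\tau$, every label of positive weight in S3 gives a path satisfying (1).

*Coherence.* Put $\Delta=(b^{(1)}-b^{(0)})_{\mathcal O}$. Given the design and the split, $\tilde\beta^{(1)}-\tilde\beta^{(0)}$ is centered normal with covariance
$$\frac{(G^{(1)})^{-1}}{n_c}-\frac{(G^{(0)})^{-1}}n=\Big(\frac1{n_c}-\frac1n\Big)\{I_d+o_P(1)\}.$$
The error is in operator norm, and we have used Condition 1. Since $d\to\infty$, (16) gives
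$$|\Delta|/(\tau\zeta)\to_P1,\qquad\|\Delta\|_\infty/(\tau\zeta)\to_P0,\qquad E|\Delta|^21_{\mathcal E}=O(\tau^2\zeta^2).\tag{17}$$

Fix the data and the split in $\mathcal E$, and apply Lemma 3 along the segment from $b^{(0)}$ to $b^{(1)}$. The laws $P_j$ with $j\notin\mathcal O$ do not change on this segment. Each $P_j$ has Fisher information in $b_j$ at most
$$J=\pi^2/\{(1-2\gamma)\tau\}^2 .$$

At any point of the segment, draw $a$ from $W$, and let $S$ be the derivative of $\log W_a$ along the segment. Then $S$ is a sum of independent centered terms with variances at most $J\Delta_j^2$. The density in Lemma 3 is $E|S-S'|/2$, where $S'$ is an independent copy of $S$.

The characteristic function of $S-S'$ is a product of squared moduli, and it is at least $\prod_j(1-J\Delta_j^2t^2)_+$. Use the identity $|x|=(2/\pi)\int_0^\infty(1-\cos tx)t^{-2}dt$. The probability over the seed that the two labels differ is then at most
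$$\Psi(\Delta)=\frac1\pi\int_0^\infty\Big\{1-\prod_j(1-J\Delta_j^2t^2)_+\Big\}\frac{dt}{t^2}.$$

The expression in braces is at most $\min(1,J|\Delta|^2t^2)$, so $\Psi(\Delta)\le\sqrt J|\Delta|$. When $\|\Delta\|_\infty/|\Delta|\to0$, dominated convergence gives
$$\frac{\Psi(\Delta)}{\sqrt J|\Delta|}\to\frac1\pi\int_0^\infty\frac{1-e^{-t^2}}{t^2}\,dt=\frac1{\sqrt\pi}.$$
By (17), $\Psi(\Delta)1_{\mathcal E}/\zeta$ tends to $\sqrt\pi$ in probability and is bounded in $L^2$. Its expectation therefore tends to $\sqrt\pi$. Equal labels give equal paths, which proves the theorem. $\square$

### 7.5 Proof of Theorem 3

*Lower bound.* Let $\Omega$ have volume $|\Omega|\in(0,1]$, and fix $\theta\in(0,1)$. For $t>0$ put
$$u_t=P_t1_\Omega,\qquad F(t)=\int u_t^{1+\theta},\qquad\rho_t=\frac{u_t^{1+\theta}}{F(t)},\qquad y(t)=\frac1\theta\log\frac{|\Omega|}{F(t)} .$$
Then $y(0+)=0$. The heat equation gives $y'=\mathcal I(\rho_t)/\{2(1+\theta)\}$, where $\mathcal I(\rho)=\int|\nabla\rho|^2/\rho$.

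By Jensen's inequality, the differential entropy satisfies
$$h(\rho_t)\le\frac{1+\theta}\theta\log\int\rho_t^{1/(1+\theta)}=\log|\Omega|+y(t)\le y(t).$$
Stam's inequality (Stam, 1959; Carlen, 1991) states that $\mathcal I(\rho)\ge2\pi ed\,e^{-2h(\rho)/d}$ for a density on $\mathbb R^d$. With $\Lambda=\pi e/(1+\theta)$, we get $y'\ge\Lambda d\,e^{-2y/d}$. Integration yields
$$\int(P_T1_\Omega)^{1+\theta}\le|\Omega|\,(1+2\Lambda T)^{-\theta d/2}.\tag{18}$$

Now take a periodic foam with cells of volume at most one, and let $c$ be uniform on a fundamental domain $Q$. The lattice translates of $\mu=E\phi_{c,T}$ sum to $1/|Q|$. Hence $\mathrm{Area}_\mu$ is the area per unit volume.

Choose one cell from each lattice orbit of cells of positive volume. The volumes of the chosen cells sum to $|Q|$. Summing (18) over them, with $T=L/d$, gives
$$E\sum_a\phi_{c,T}(\Omega_a)^{1+\theta}\le(1+2\Lambda L/d)^{-\theta d/2}\le2e^{-\theta\Lambda L}$$
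for large $d$. Lemma 1, with $G_a=\Omega_a$, bounds the area per unit volume from below by $(1-\theta)\sqrt{\Lambda d}$. Let $\theta\to0$.

*Upper bound.* The ball of unit volume has squared radius $(1+o(1))d/(2\pi e)$. The first zero of the Bessel function of order $d/2-1$ is $(1+o(1))d/2$. The first Dirichlet eigenvalue of this ball is therefore $(1+o(1))\pi ed/2$. Choose a smooth $\psi$, compactly supported in the ball, with
$$4\int|\nabla\psi|^2\Big/\int\psi^2=(1+o(1))\,2\pi ed .$$

Work on a cubic torus whose side is an integer larger than the diameter of the ball. Let $(z_a)$ be a fine grid, and put
$$W_a(x)=\psi^2(x-z_a)\Big/\sum_b\psi^2(x-z_b).$$
By the Cauchy–Schwarz inequality, the density in Lemma 3 is at most
$$\Big\{2\sum_a|\nabla\psi(x-z_a)|^2\Big/\sum_a\psi^2(x-z_a)\Big\}^{1/2}.$$
For a fine enough grid, this is $(1+o(1))\sqrt{\pi ed}$ uniformly in $x$. Some realization of the exponentials therefore has at most this area per unit volume. Each of its cells lies in a ball of unit volume.

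To make the volumes exactly one, order the cells and collect them into consecutive groups of volume one, cutting a cell by a hyperplane when needed. There is at most one cut per unit volume. Each cut has area at most that of a central section of the unit-volume ball, which is bounded in $d$. The added area per unit volume is thus $O(1)$. Lifting the partition to $\mathbb R^d$ completes the proof. $\square$
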